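\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Proof of Cluster Recovery\\ for the Geometric Mean Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signed network can be clustered with the geometric mean of two Laplacians, one for each sign. Mercado, Tudisco and Hein determined exactly when this matrix recovers the clusters of a stochastic block model in expectation. We prove their theorem with one matrix multiplication. The normalized Laplacians of unsigned block models belong to a family satisfying $\cL(s)\cL(t)=\cL(st)$, and the geometric mean Laplacian of a signed block model is the member $\cL(\sqrt{ab})$, where $ab<1$ is their condition for recovery. The same rule gives their result on arithmetic means and an exact condition for arbitrary diagonal shifts.
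\end{abstract}

\section{Introduction}
In a signed graph every edge records either affinity or antagonism between its endpoints. The problem of splitting such a graph into internally friendly, mutually hostile groups originates in the theory of balance \cite{Harary}. Spectral methods for it were given in \cite{Kunegis,Chiang}, using matrices that add the contributions of the two signs. Mercado, Tudisco and Hein \cite{MTH16} replaced the sum by a matrix geometric mean. Their main theorem \cite[Theorem 3]{MTH16} concerns the expected graphs of a stochastic block model with $k$ clusters: the cluster vectors belong to the $k$ smallest eigenvalues of the mean precisely when an explicit inequality $E_G$ holds.

The proof in \cite{MTH16} computes the spectra of both expected weight matrices, diagonalizes them simultaneously, and passes to the mean through a separate theorem on common eigenvectors. It then converts the eigenvalues back to the model parameters, treating constant and nonconstant eigenvectors in turn. Later work covers power means, for multilayer graphs in \cite{MGTH18}, again with a lemma on common eigenvectors, and for signed graphs in \cite{MTH19}.

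We show that it is enough to multiply the two Laplacians. They have the form $\cL(a)$ and $\cL(b)+2J$, where $J$ projects onto the constant vectors and $a,b$ are the two factors in $E_G$. Their product is $\cL(ab)$, so their geometric mean is $\cL(\sqrt{ab})$. The spectra of the weight matrices, the diagonalizing basis and the theorem on common eigenvectors are no longer needed. The formula also explains the condition: under $E_G$ the mean is the ordinary normalized Laplacian of an assortative unsigned block model.

Our ingredients are classical. The projections that we use are those of one-way analysis of variance, or of the group-divisible association scheme \cite{Bailey}, and their ranges are the invariant subspaces that appear in \cite{MTH16}. The formula for the geometric mean of commuting matrices is standard \cite{Bhatia}. The original proof is already elementary, and our contribution is a shorter derivation. We know of none shorter, although we have not examined the supplementary proofs of \cite{MGTH18,MTH19}.

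Section \ref{sec:lap} fixes notation and Section \ref{sec:gm} recalls the geometric mean. Section \ref{sec:sbm} proves the main theorem, here Theorem \ref{thm:main}, along with the other block model results of \cite{MTH16}. No proof uses a result of \cite{MTH16,MGTH18,MTH19}.

\section{Laplacians for signed graphs}\label{sec:lap}
Let $W^+$ and $W^-$ be symmetric nonnegative $n\times n$ matrices, holding the weights of the positive and the negative edges. Put $D^\pm=\mathrm{diag}(W^\pm\one)$ and $\bar D=D^++D^-$. The normalized Laplacian of the positive part and the normalized signless Laplacian of the negative part are the positive semidefinite matrices
\[
L^+_\sym=I-(D^+)^{-1/2}W^+(D^+)^{-1/2},\qquad
Q^-_\sym=I+(D^-)^{-1/2}W^-(D^-)^{-1/2}.
\]
The additive constructions of \cite{Chiang} and \cite{Kunegis} are, respectively,
\[
L_{BN}=\bar D^{-1}(D^+-W^++W^-),\qquad
L_{SN}=\bar D^{-1/2}(\bar D-W^++W^-)\bar D^{-1/2}.
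\]
Whenever one of these matrices is used, the degrees that it inverts are assumed positive.

\section{Geometric mean of commuting matrices}\label{sec:gm}
\begin{mydef}[\cite{Bhatia,KuboAndo}]
For positive definite $A,B$ let $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. For positive semidefinite $A,B$ let $A\#B=\lim_{\varepsilon\downarrow0}(A+\varepsilon I)\#(B+\varepsilon I)$.
\end{mydef}
The geometric mean Laplacian of \cite{MTH16} is $L_{GM}=L^+_\sym\#Q^-_\sym$. We need only the familiar fact that
\begin{equation}\label{eq:comm}
A\#B=(AB)^{1/2}\qquad\text{if } AB=BA.
\end{equation}
Indeed, in the definite case all factors in the definition commute, so the positive definite matrix $A\#B$ has square $A(A^{-1}B)A=AB$. The semidefinite case follows by continuity of the square root.

\section{Recovery in the signed stochastic block model}\label{sec:sbm}
The vertices are divided into $k\ge2$ clusters $\cC_1,\dots,\cC_k$ of common size $m=n/k\ge2$. As in \cite{MTH16}, the expected weight matrix $\cW^\pm$ has entry $\pin^\pm\in[0,1]$ for two vertices of one cluster, diagonal included, and entry $\pout^\pm\in[0,1]$ otherwise. Laplacians built from $\cW^+$ and $\cW^-$ are also written in calligraphic type. Table \ref{tab:cond} lists the conditions on the parameters.

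\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\toprule
$(E_+)$ & $\pout^+<\pin^+$\\
$(E_-)$ & $\pin^-<\pout^-$\\
$(E_\bal)$ & $\pin^-+\pout^+<\pin^++\pout^-$\\
$(E_\vol)$ & $\pin^-+(k-1)\pout^-<\pin^++(k-1)\pout^+$\\
$(E_G)$ & $\Big(\frac{k\pout^+}{\pin^++(k-1)\pout^+}\Big)
           \Big(1+\frac{\pin^--\pout^-}{\pin^-+(k-1)\pout^-}\Big)<1$\\
\bottomrule
\end{tabular}
\caption{The conditions of \cite{MTH16} used in this section.}\label{tab:cond}
\end{table}

The vectors $\bchi_1=\one$ and $\bchi_i=k\one_{\cC_i}-\one$, $i=2,\dots,k$, are a basis of the space $U$ of vectors that are constant on each cluster.

\begin{mydef}
A symmetric matrix \emph{recovers the clusters} if $\bchi_1,\dots,\bchi_k$ are eigenvectors whose eigenvalues are strictly smaller than the other $n-k$ eigenvalues.
\end{mydef}
This is the property characterized in \cite{MTH16}. It is unaffected by multiplying the matrix by a positive number or adding a multiple of $I$.

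Let $P$ replace each entry of a vector by the average over its cluster, and let $J$ replace it by the average over all vertices. These are the orthogonal projections onto $U$ and onto the constant vectors. Comparing entries gives
\begin{equation}\label{eq:W}
\cW^\pm=m(\pin^\pm-\pout^\pm)\,P+mk\,\pout^\pm\,J .
\end{equation}
Since $P\one=J\one=\one$, every vertex has the same degree $d^\pm$, the sum of the two coefficients in \eqref{eq:W}. For real $t$ define
\[
\cL(t)=I-(1-t)P-tJ=(I-P)+t(P-J).
\]

\begin{lemma}\label{lem:rule}
For all real $s,t,u,v$ we have
\begin{equation}\label{eq:rule}
\big(\cL(s)+vJ\big)\big(\cL(t)+uJ\big)=\cL(st)+uvJ .
\end{equation}
The matrix $\cL(t)+uJ$ is positive semidefinite for $t,u\ge0$, and it recovers the clusters if and only if $t<1$ and $u<1$.
\end{lemma}
\begin{proof}
This symmetric matrix multiplies $\bchi_1$ by $u$, multiplies $\bchi_2,\dots,\bchi_k$ (which have average zero) by $t$, and is the identity on $U^\perp\neq\{0\}$. All three claims follow.
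\end{proof}

We begin with the additive Laplacians. The main theorem does not depend on this result.

\begin{thm}[{\cite[Theorem 2]{MTH16}}]\label{thm:arith}
Each of $\cL_{BN}$ and $\cL_{SN}$ recovers the clusters if and only if both $E_\bal$ and $E_\vol$ hold.
\end{thm}
\begin{proof}
Up to a positive factor and a multiple of $I$, both matrices equal $I-\cW^++\cW^-$. Put $p=\pin^+-\pin^-$ and $q=\pout^+-\pout^-$. By \eqref{eq:W} this matrix is $\cL(t)+uJ$ with $t=1-m(p-q)$ and $u=1-m(p+(k-1)q)$. The inequalities $t<1$ and $u<1$ are $E_\bal$ and $E_\vol$.
\end{proof}

For the geometric mean, set
\[
t^\pm=\frac{k\pout^\pm}{\pin^\pm+(k-1)\pout^\pm}\in[0,2],\qquad a=t^+,\qquad b=2-t^- .
\]
Then $a,b\in[0,2]$ are the two factors in $E_G$, which reads $ab<1$.

\begin{thm}[{\cite[Theorem 3]{MTH16}}]\label{thm:main}
The matrix $\cL_{GM}=\cL^+_\sym\#\cQ^-_\sym$ recovers the clusters if and only if $E_G$ holds.
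\end{thm}
\begin{proof}
Dividing \eqref{eq:W} by the sum of its coefficients gives $\cW^\pm/d^\pm=(1-t^\pm)P+t^\pm J$. Hence
\begin{equation}\label{eq:LQ}
\cL^+_\sym=I-\cW^+/d^+=\cL(a),\qquad \cQ^-_\sym=I+\cW^-/d^-=\cL(b)+2J .
\end{equation}
By \eqref{eq:rule} their product, in either order, is $\cL(ab)=\cL(\sqrt{ab})^2$. As $\cL(\sqrt{ab})$ is positive semidefinite, \eqref{eq:comm} yields
\begin{equation}\label{eq:main}
\cL_{GM}=\cL(\sqrt{ab}).
\end{equation}
By Lemma \ref{lem:rule} this matrix recovers the clusters if and only if $ab<1$.
\end{proof}

For $0\le t<1$, the matrix $\cL(t)$ is the normalized Laplacian of the expected unsigned block model with $\pout=t/k$ and $\pin=\pout+1-t$. Thus \eqref{eq:main} says that, under $E_G$, clustering with $\cL_{GM}$ is ordinary spectral clustering of an assortative model with the same clusters.

Because $L^+_\sym$ is singular, the algorithm of \cite{MTH16} adds a small multiple of $I$ to each Laplacian. The product rule covers this case too, and gives an exact condition in place of the sufficient one in \cite[Theorem 4]{MTH16}. For equal shifts the exact condition is already in \cite[Theorems 1 and 2]{MTH19}.

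\begin{thm}\label{thm:shift}
Let $\varepsilon_1,\varepsilon_2\ge0$. The matrix $(\cL^+_\sym+\varepsilon_1I)\#(\cQ^-_\sym+\varepsilon_2I)$ recovers the clusters if and only if
\[
ab+\varepsilon_1(b-1)+\varepsilon_2(a-1)<1\qquad\text{and}\qquad \varepsilon_1<1+\varepsilon_2 .
\]
In particular it does so under the condition $ab+\varepsilon_1+\varepsilon_2<1$ of \cite{MTH16}.
\end{thm}
\begin{proof}
From the definition of $\cL(t)$,
\[
\cL(t)+uJ+\varepsilon I=(1+\varepsilon)\Big(\cL\big(\tfrac{t+\varepsilon}{1+\varepsilon}\big)+\tfrac{u+\varepsilon}{1+\varepsilon}\,J\Big).
\]
Apply this to the two matrices in \eqref{eq:LQ} and put $c=(1+\varepsilon_1)(1+\varepsilon_2)$. By \eqref{eq:rule} and \eqref{eq:comm} the mean is $\sqrt c\,\big(\cL(\sqrt\tau)+\sqrt\sigma\,J\big)$, where
\[
\tau=(a+\varepsilon_1)(b+\varepsilon_2)/c,\qquad \sigma=\varepsilon_1(2+\varepsilon_2)/c .
\]
The conditions $\tau<1$ and $\sigma<1$ of Lemma \ref{lem:rule} expand to the stated inequalities. The last claim follows from $a,b\in[0,2]$.
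\end{proof}

Finally we compare the two kinds of Laplacian when both signs are informative. The relaxation of $E_\vol$ in the proof below is the one used in \cite{MTH16}.

\begin{corollary}[{\cite[Corollary 1]{MTH16}}]
If $E_+$ and $E_-$ hold, then $\cL_{GM}$ recovers the clusters. If the four parameters are uniform on $[0,1]^4$, conditioned on $E_+\cap E_-$, then $\cL_{BN}$ and $\cL_{SN}$ recover the clusters with probability at most $\frac16+\frac{2}{3(k-1)}+\frac{1}{(k-1)^2}$.
\end{corollary}
\begin{proof}
Conditions $E_+$ and $E_-$ say that $a<1$ and $b<1$, so the first claim follows from Theorem \ref{thm:main}. Under the conditioning, $x=\pout^+$ and $y=\pout^-$ are independent with densities $2(1-x)$ and $2y$ on $[0,1]$. In particular $\Pr(y<z)\le z^2$ for every $z\ge0$. By Theorem \ref{thm:arith} recovery requires $E_\vol$, which forces $y<x+\delta$ with $\delta=1/(k-1)$. The probability of this event is at most
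\[
\int_0^1 2(1-x)(x+\delta)^2\,dx=\frac16+\frac{2\delta}{3}+\delta^2 .\qedhere
\]
\end{proof}

\end{document}
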